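# Algebraic Nonlinearities of Bounded Complexity Lower the Sampling Distortion of Gaussian Signals but Not the Landau Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a stationary Gaussian signal from nonlinear samples that are compressed at a limited bitrate. We restrict only the algebraic complexity of the sampler. The samples are exact real numbers, the decoder is arbitrary, and no stability condition is imposed.

Suppose the sampler uses unlimited linear processing and $\kappa$ multiplications, divisions and comparisons per unit time. We show that it performs no better than an optimal linear sampler of the same sampling rate assisted by a side channel of $71\kappa$ bits per unit time. This is tight up to the constant and an additive $\kappa$ in the bitrate. For Volterra samplers of order $d$ and signals of finite Landau rate $f_{\mathsf{Lnd}}$, the same lower bound holds with a side channel of $f_{\mathsf{Lnd}}(12+\log_2 d)$ bits. In both classes, for fixed $\kappa$ or $d$, vanishing mean squared error requires sampling at the Landau rate.

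Below that rate nonlinearity does help. If $f_{\mathsf{Lnd}}$ is finite and the bitrate unlimited, the optimal error at any positive sub-Landau sampling rate lies between a negative power of $d$ and $d^{-2+o(1)}$. For a flat spectrum, quadratic samplers already beat all linear ones at more than half a bit per sample.

## I. Introduction

Stable recovery of a bandlimited signal requires a sampling density at least equal to the measure of its spectral support, known as the Landau rate [2]. Kipnis, Eldar and Goldsmith [1] added a bitrate constraint to this setting, which they call analog-to-digital compression (ADX). For a stationary Gaussian signal they found the least distortion $D^\star(f_s,R)$ attainable by bounded linear sampling at rate $f_s$ followed by coding at bitrate $R$. The first question they leave open is whether nonlinear sampling can do better.

Some restriction on the sampler is needed, since one real number can hold the output of an entire vector quantizer. Continuity or smoothness does not suffice, because the quantizer can be smoothed on a set of small probability. The approximating samplers, however, become more and more complex. We therefore ask what a nonlinear front end of bounded complexity can achieve as the time horizon grows.

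We consider two models. A *circuit sampler* combines unlimited linear processing with $\kappa$ multiplications, divisions and comparisons per unit time. A *Volterra sampler* applies arbitrary polynomial functionals of degree at most $d$. For stationary Gaussian signals we prove the following.

- The minimal distortion of circuit samplers is given, up to absolute constants in $\kappa$ and an additive $\kappa$ in the bitrate, by water-filling with two levels. Each nonlinear operation is worth a bounded number of bits. At $\kappa=0$ the expression reduces to that of [1].
- For every fixed $\kappa$ or $d$, the mean squared error (MSE) is bounded away from zero below the Landau rate. The bound holds for arbitrary decoders and for arbitrary coefficients and memory of the sampler.
- For signals of finite Landau rate, Volterra samplers approach the distortion-rate function (DRF) at every positive sampling rate as $d\to\infty$. Order two already improves on $D^\star(f_s,R)$ if the spectrum has no jump in level at the edge of the sampled band and that edge receives more than half a bit per sample.

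The converse is the main contribution. Dimension counting shows that a polynomial map into a lower dimension is not injective. It does not prevent the posterior distribution from concentrating near one point of each level set, and our Volterra construction makes this happen. We bound the concentration with constants that are only exponential in the dimension, as a result per unit time requires.

We now review related work. Wu and Verdú [3], [4] characterized analog compression of memoryless sources under regularity conditions, such as linear encoding, Lipschitz decoding or robustness to measurement noise. The power of continuous nonlinear measurements in the average case was observed in [5]. Lower bounds are known for continuous measurements in the worst case [6] and for pairs of Lipschitz encoders and decoders [7]. Polynomial analog processing ahead of coarse quantizers is studied in [8], where the quantizers limit the information. We know of no earlier bound that is uniform in the dimension for noiseless polynomial measurements under average error and arbitrary decoding.

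Our proof borrows several ideas. Selecting one critical point on each level set is the method of Yomdin's quantitative Sard theorem [9]. Bounding circuits through Bézout's theorem is due to Strassen [10], Baur and Strassen [11], and Ben-Or [12]. Replacing a determinant by an auxiliary integral is familiar from lattice field theory [13]. The quadratic improvement is related to the saddle-point property of principal curves [14].

Section II presents the finite dimensional result and Section III defines the problem. Circuit samplers are treated in Section IV and Volterra samplers in Section V. Section VI concludes. Proofs are in the Appendix.

## II. Nonlinear Sampling of Finite Dimensional Signals

Let $V$ be a standard Gaussian vector in $\mathbb R^n$ and let $Y=F(V)\in\mathbb R^m$. Denote the eigenvalues of the error covariance $\mathbb E\,\mathrm{Cov}(V|Y)$ by $c_1\le\dots\le c_n\le1$, and define
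$$
B(F)=\frac12\sum_{i>m}\log\frac1{c_i}. \tag{1}
$$
Logarithms are to base two. The quantity $B(F)$ counts the bits of resolution obtained outside the $m$ best resolved directions. It is zero for linear $F$ and can be arbitrarily large for smooth $F$.

A *circuit with $K$ operations* computes $w_1,\dots,w_K$ in order. Each $w_j$ has one of the forms
$$
\ell\,\ell',\qquad \ell/\ell',\qquad \mathbf 1\{\ell>0\},
$$
where $\ell,\ell'$ are affine functions of the inputs and of $w_1,\dots,w_{j-1}$. The outputs are affine functions of the inputs and of all the $w_j$. The coefficients are arbitrary real numbers, and division by zero is assumed to have probability zero.

**Proposition 1.**

(i) If $F$ is a circuit with $K$ operations, then $B(F)\le71K$.

(ii) If the components of $F$ are polynomials of degree at most $d$, then $B(F)\le n(12+\log d)$. Their coefficients may be random, provided they are independent of $V$.

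To see the difficulty, let $F$ be a polynomial map of full rank. The posterior given $Y=y$ lives on the level set $F^{-1}(y)$. Its density with respect to surface measure is proportional to
$$
e^{-|x|^2/2}/J(x),\qquad J=\sqrt{\det(DF\,DF^T)}.
$$
The factor $1/J$ can confine the posterior to a small part of the level set. Moreover, $J^2$ has degree of order $md$. Standard algebraic bounds applied to it lose about $n\log n$ bits, which diverges per unit time.

We avoid $J$ by revealing an auxiliary vector $\xi$, uniform on the ellipsoid $\{\xi:|DF(V)^T\xi|\le1\}$. Its density is proportional to $J(V)$, so the two factors cancel. It remains to bound the volume occupied by the pairs $(y,\xi)$. With $\eta=DF^T\xi$, the identity $\xi\cdot dy=\eta\cdot dx$ transfers this volume to the bounded variables $(x,\eta)$. There it is controlled by $O(n)$ equations of low degree.

## III. Problem Formulation and Preliminaries

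### A. ADX Setting

Let $X(\cdot)$ be a zero-mean stationary Gaussian process with integrable power spectral density (PSD) $S_X$ and variance $\sigma_X^2>0$. Its Landau rate $f_{\mathsf{Lnd}}\in(0,\infty]$ is the measure of $\{S_X>0\}$.

For a horizon $T$, a sampler produces a vector $Y$ of $m\le f_sT$ real samples, where $f_s>0$. An encoder maps $Y$ to one of at most $2^{TR}$ indices, and a decoder maps the index to a waveform $\hat X$. The distortion is
$$
\frac1T\int_0^T\mathbb E\big(X(t)-\hat X(t)\big)^2dt .
$$
Encoders and decoders are arbitrary Borel maps. When $R=\infty$ the decoder receives $Y$ itself.

### B. Nonlinear Samplers

A *linear measurement* is an element of the closed linear span of $X(\cdot)$. This covers the bounded linear functionals of [1].

A **circuit sampler** of complexity $\kappa$ applies a circuit with at most $\kappa T$ operations to any finite number of linear measurements. Examples include gain control, quantizers with feedback, and networks of rectified linear units, each unit costing two operations.

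In a **Volterra sampler** of order $d$, each sample is a polynomial of degree at most $d$ in linear measurements, or a mean-square limit of such polynomials. The number of operations is not limited.

The sampler may depend on $T$ but is chosen before the signal is observed. We minimize the distortion over samplers, encoders and decoders, and take the lower limit as $T\to\infty$. The result is denoted $D_\kappa(f_s,R)$ for circuit samplers and $D^{(d)}(f_s,R)$ for Volterra samplers.

### C. Spectral Representation

On $[0,T]$ write $X=\sum_i\sqrt{\lambda_i}\,V_ie_i$, with orthonormal functions $e_i$, independent standard Gaussian $V_i$, and $\lambda_1\ge\lambda_2\ge\cdots$. Let $S(u)$, $u>0$, be the decreasing rearrangement of $S_X$. Then
$$
\int_0^\infty\big|\lambda_{\lceil uT\rceil}-S(u)\big|\,du\longrightarrow0 . \tag{2}
$$
For bounded $S_X$, the Kac–Murdock–Szegő theorem [15] gives convergence almost everywhere. Both functions have integral $\sigma_X^2$, so (2) follows. The general case follows by truncating $S_X$.

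The DRF $D_X(R)$ is the minimum of $\int S\,2^{-2\rho}$ over rate allocations $\rho\ge0$ with $\int\rho\le R$. The minimizer is $\rho_\theta=\frac12\log^+(S/\theta)$ for a water level $\theta$. The critical sampling rate of [1] is the measure $f_R$ of $\{S>\theta\}$.

## IV. The Fundamental Distortion Limit

### A. Expression for the Distortion

**Definition.** For $B\ge0$, let
$$
D^\star(f_s,R,B)=\inf\left\{\int_0^\infty S(u)2^{-2\rho(u)}du:\ \int_0^\infty\rho\le R,\ \int_{f_s}^\infty\rho\le B\right\}, \tag{3}
$$
where $\rho$ takes values in $[0,\infty]$.

This is the distortion of a system that samples the strongest band of measure $f_s$ exactly and learns about the remaining spectrum through a side channel of rate $B$. The optimal allocation uses one water level inside the sampled band and a possibly higher level outside it. The function $D^\star(f_s,R,0)$ is the linear limit $D^\star(f_s,R)$ of [1].

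**Theorem 2 (achievability).** There is an absolute constant $c_0>0$ such that, for every integrable PSD and all $f_s,R,\kappa$,
$$
D_\kappa(f_s,R+\kappa)\le D^\star(f_s,R,c_0\kappa).
$$

**Theorem 3 (converse).** For every integrable PSD and all $f_s,R,\kappa$,
$$
D_\kappa(f_s,R)\ge D^\star(f_s,R,71\kappa).
$$

Theorem 2 is elementary. One quantizes the unsampled coefficients with comparators and packs the resulting bits into a single sample. Theorem 3, which follows from Proposition 1, shows that no use of exact analog arithmetic improves on this scheme beyond the stated constants.

**Example 1 (flat PSD).** Let $S_X$ be constant on its support, and let $\delta=f_s/f_{\mathsf{Lnd}}<1$. Then
$$
2^{-142\kappa/(f_{\mathsf{Lnd}}-f_s)}\le\frac{D_\kappa(f_s,\infty)}{(1-\delta)\sigma_X^2}\le2^{-2c_0\kappa/(f_{\mathsf{Lnd}}-f_s)} .
$$
The gain over linear sampling, in decibels, is of the order of the number of nonlinear operations per missing sample.

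### B. Critical Sampling Rates

**Corollary 4.** Let $\kappa$ be finite.

(i) $D_\kappa(f_s,\infty)=0$ if and only if $f_s\ge f_{\mathsf{Lnd}}$.

(ii) Let $0<R<\infty$ and $f_s<f_R$. If $D_\kappa(f_s,R)=D_X(R)$, then
$$
71\kappa\ge\frac12\int_{f_s}^{f_R}\log\frac{S(u)}{\theta}\,du .
$$

*Proof.* For $f_s\ge f_{\mathsf{Lnd}}$, linear sampling suffices by (2). For $f_s<f<f_{\mathsf{Lnd}}$, Jensen's inequality shows that every feasible $\rho$ in (3) satisfies
$$
\int_{f_s}^fS\,2^{-2\rho}\ge(f-f_s)S(f)\,2^{-2B/(f-f_s)}>0. \tag{4}
$$
This proves (i).

For (ii), note that $\rho_\theta(u)$ is the unique minimizer of $S(u)2^{-2\rho}+(2\theta\ln2)\rho$ over $\rho\ge0$. Feasible allocations whose distortion tends to $D_X(R)$ therefore converge to $\rho_\theta$ almost everywhere along a subsequence. Fatou's lemma gives $\int_{f_s}^\infty\rho_\theta\le71\kappa$. ∎

### C. Discussion

Suppose independent stationary Gaussian noise precedes the sampler, as in [1]. The distortion is then the error of the Wiener estimate plus the distortion in describing that estimate. The results apply to the second term, with the PSD of the estimate in place of $S_X$.

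The volume bound behind Proposition 1, Lemma 8, does not involve the Gaussian law. It says that the inputs recovered within a small relative error occupy an exponentially small part of a ball.

## V. Volterra Sampling

### A. Distortion Bounds

A polynomial of fixed degree can contain a number of products that grows much faster than $T$. Theorem 3 therefore does not cover Volterra samplers, but the same method does.

**Theorem 5 (converse).** If $f_{\mathsf{Lnd}}<\infty$, then
$$
D^{(d)}(f_s,R)\ge D^\star\big(f_s,R,f_{\mathsf{Lnd}}(12+\log d)\big).
$$
For every integrable PSD and $f_s<f<f_{\mathsf{Lnd}}$,
$$
D^{(d)}(f_s,\infty)\ge(f-f_s)S(f)\,(4096d)^{-2f/(f-f_s)} .
$$
In particular, $D^{(d)}(f_s,\infty)=0$ if and only if $f_s\ge f_{\mathsf{Lnd}}$.

**Theorem 6 (achievability).** Let $f_{\mathsf{Lnd}}<\infty$ and $\delta=f_s/f_{\mathsf{Lnd}}\in(0,1)$. There is an absolute constant $C$ such that, for $d\ge d_0(\delta)$,
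$$
D^{(d)}(f_s,\infty)\le C\sigma_X^2\,\frac{\log^3d}{\delta^4d^2}.
$$
Moreover, $D^{(d)}(f_s,R)\to D_X(R)$ as $d\to\infty$, for every $R$.

**Example 2 (flat PSD, continued).** As $d\to\infty$,
$$
d^{-2/(1-\delta)-o(1)}\le D^{(d)}(f_s,\infty)\le d^{-2+o(1)} .
$$
The two exponents agree in the limit $\delta\to0$. We have not closed the gap for fixed $\delta$.

### B. Quadratic Sampling

**Proposition 7.** Let $\theta$ be the water level in the linear limit $D^\star(f_s,R)$. If $S$ is continuous at $f_s$ and $S(f_s)>2\theta$, then
$$
D^{(2)}(f_s,R)<D^\star(f_s,R).
$$

For a flat PSD the conditions are $f_s<f_{\mathsf{Lnd}}$ and $R/f_s>1/2$. The improvement comes from letting an unsampled coefficient weakly modulate the amplitude of a sampled one.

## VI. Conclusions

Nonlinear sampling improves on the linear ADX limit for Gaussian signals, which answers the question raised in [1]. For algebraic samplers of bounded complexity, the improvement is no greater than that of a side channel of finite rate. The Landau rate therefore remains the threshold for vanishing error, even with exact samples and an unstable decoder.

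Three questions remain open. We do not know the best constant in Theorem 3, nor the exact exponent in Example 2. We also have only a necessary condition for attaining the DRF exactly at a sampling rate below $f_R$ with bounded complexity.

## Appendix: Proofs

Write $\omega_n$ for the volume of the unit ball in $\mathbb R^n$ and $\mathcal H^k$ for $k$-dimensional surface measure. We use Sard's theorem, the area and coarea formulas [16], and three algebraic facts. A solution of a square system is *nonsingular* if the Jacobian of the system is invertible there. Affine operations are not counted.

**(F1)** A system of $k+l$ polynomial equations, of degree at most $a$ in $k$ variables and at most $b$ in the other $l$, has at most $\binom{k+l}{k}a^kb^l$ nonsingular solutions. This is the multihomogeneous Bézout theorem [17].

**(F2)** A square system evaluated with $L$ multiplications and divisions has at most $2^L$ nonsingular solutions [10]. To see this, introduce one variable and one quadratic equation for each operation and apply Bézout's theorem.

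**(F3)** If a scalar function is computed with $L$ multiplications and divisions, its gradient can be computed on the same domain with $3L$ [11].

### A. A Volume Bound

**Lemma 8.** Let $m<n$, let $F:\Omega\to\mathbb R^m$ with $\Omega\subset\mathbb R^n$, and let $g:\mathbb R^m\to\mathbb R^n$ be Borel. Let $E$ be a centered ellipsoid with semi-axes $1\ge r_1\ge\dots\ge r_n\ge0$. Then
$$
\mathrm{vol}\{x\in\Omega:\ |x|\le1,\ x-g(F(x))\in E\}\le2^{5n}\Delta\,\omega_n\,r_1\cdots r_{n-m}
$$
in each of the following cases.

(a) $F$ is polynomial of degree at most $d$, $\Omega=\mathbb R^n$, and $\Delta=(16d)^n$.

(b) $F$ is computed with $K$ multiplications and divisions, $\Omega$ is the set where no denominator vanishes, and $\Delta=2^{22K+15m+3n}$.

*Proof.*

*Step 0: reductions.* In case (a) put $\psi=0$. In case (b) put $\psi=\varepsilon\sum_jq_j^{-2}$, where the $q_j$ are the denominators. By induction over the operations, the sublevel sets of $\psi$ are closed in $\mathbb R^n$. Let $A$ be the part of the set in the lemma on which $\psi\le1$. It suffices to bound $\mathrm{vol}(A)$ independently of $\varepsilon$ and let $\varepsilon\to0$.

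Let $m'$ be the maximal rank of $DF$. If $m'=0$, then $F$ is constant and the claim is immediate. Otherwise, choose $m'$ components forming a map $P$ that has rank $m'$ almost everywhere. Wherever $DP$ has full rank, its rows span those of $DF$. Hence, for each regular value $y$, the map $F$ is constant on every connected component of the manifold $M_y=P^{-1}(y)$.

Replacing $m$ by $m'$ only strengthens the claimed bound. We therefore write $m$ for $m'$ and set $k=n-m$.

*Step 1: cancelling the Jacobian.* For $\xi\in\mathbb R^m$ put $\eta(x,\xi)=DP(x)^T\xi$, and let $J=\sqrt{\det(DP\,DP^T)}$. For almost every $x$, the set $\{\xi:|\eta|\le1\}$ has volume $\omega_m/J(x)$. By Fubini's theorem and the coarea formula,
$$
\omega_m\mathrm{vol}(A)=\iint\mathcal H^k\{x\in A\cap M_y:\ |\eta(x,\xi)|\le1\}\,dy\,d\xi . \tag{5}
$$
By Sard's theorem, only regular values $y$ matter.

*Step 2: one component.* Let $\Delta_1$ bound the number of nonsingular solutions of
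$$
P(x)=y,\qquad x_I=c,
$$
over all $y$, $c$ and coordinate sets $I$ of size $k$.

The intersection of $A$ with one component of $M_y$ lies in a translate of $E$. The squared Jacobians of the projections of $M_y$ onto the coordinate $k$-planes sum to one, so their absolute values sum to at least one. Each such projection of $E$ has volume at most $\omega_kr_1\cdots r_k$. By the area formula, each component contributes at most
$$
2^n\Delta_1\,\omega_k\,r_1\cdots r_k \tag{6}
$$
to the integrand in (5).

*Step 3: marking the components.* Define $\Phi:\Omega\times\mathbb R^{2m}\to\mathbb R^n$ by
$$
\Phi(x,\xi,\mu)=x+\nabla_x\Big(\tfrac12|\eta|^2+\tfrac12\psi-\langle\mu,P\rangle\Big).
$$
Choose a regular value $z$ of $\Phi$ with $|z|\le1/3$. Then $\Sigma=\Phi^{-1}(z)$ is a smooth manifold of dimension $2m$. Put
$$
W(x,\xi)=|x-z|^2+|\eta|^2+\psi,\qquad \Sigma_0=\Sigma\cap\{W\le4\}.
$$

Fix $(y,\xi)$. A component of $M_y$ that contributes to (5) contains a point with $W<4$. Its subset $\{W\le4\}$ is compact, so $W$ attains a minimum on the component. At the minimizer, the Lagrange condition gives a vector $\mu$ with $\Phi(x,\xi,\mu)=z$. The number of contributing components is therefore at most
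$$
N(y,\xi)=\#\{(x,\mu):\ (x,\xi,\mu)\in\Sigma_0,\ P(x)=y\}.
$$

*Step 4: integrating the count.* The area formula for the map $(x,\xi,\mu)\mapsto(P(x),\xi)$ gives
$$
\iint N(y,\xi)\,dy\,d\xi=\int_{\Sigma_0}\Big|\bigwedge_{a=1}^m(d\xi_a\wedge dP_a)\Big| .
$$
By the definition of $\eta$, we have $\sum_a\xi_a\,dP_a=\sum_i\eta_i\,dx_i$. Take the exterior derivative, raise it to the $m$th exterior power, and divide by $m!$. The result is
$$
\bigwedge_{a=1}^m(d\xi_a\wedge dP_a)=\sum_{|I|=m}\ \bigwedge_{i\in I}(d\eta_i\wedge dx_i). \tag{7}
$$

Let $\Delta_2$ bound the number of nonsingular solutions $(x,\xi,\mu)$ of
$$
\Phi=z,\qquad x_I=c,\qquad\eta_I=c', \tag{8}
$$
over all $c$, $c'$ and $|I|=m$. A point of $\Sigma$ at which the $I$th term of (7) is nonzero on the tangent space is a nonsingular solution of such a system. On $\Sigma_0$, each of $x_I$ and $\eta_I$ lies in a ball of radius two. Applying the area formula to each term of (7) gives
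$$
\iint N(y,\xi)\,dy\,d\xi\le2^n\Delta_2\,4^m\omega_m^2 . \tag{9}
$$

The product of the unit balls of $\mathbb R^k$ and $\mathbb R^m$ lies in a ball of radius $\sqrt2$, so $\omega_k\omega_m\le2^{n/2}\omega_n$. Combining (5), (6) and (9),
$$
\mathrm{vol}(A)\le2^{5n}\Delta_1\Delta_2\,\omega_n\,r_1\cdots r_k .
$$

*Step 5: counting solutions.* In case (a), Bézout's theorem gives $\Delta_1\le d^m$. After substituting $x_I=c$, system (8) has $n+m$ equations. They have degree at most $2d$ in the $k$ remaining coordinates of $x$ and at most two in the $2m$ variables $(\xi,\mu)$. By (F1),
$$
\Delta_2\le2^{n+m}(2d)^k2^{2m}\le16^nd^k .
$$
Thus $\Delta_1\Delta_2\le(16d)^n$.

In case (b), (F2) gives $\Delta_1\le2^K$. Since $\eta=\nabla_x\langle\xi,P\rangle$, (F3) computes $\eta$ with $3(K+m)$ operations. Forming $|\eta|^2$ takes $n$ more, and forming $P$, $\psi$ and $\langle\mu,P\rangle$ takes at most $3K+m$.

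The function differentiated in the definition of $\Phi$ thus costs at most $6K+4m+n$ operations. By (F3), $\Phi$ and $\eta$ together cost at most $21K+15m+3n$. Applying (F2) gives $\Delta_1\Delta_2\le2^{22K+15m+3n}$. ∎

### B. Proof of Proposition 1

We may assume $m<n$. Let $Q=\mathbb E\,\mathrm{Cov}(V|Y)$, and let $E$ be the image of the unit ball under $Q^{1/2}$. By Markov's inequality, each of the events
$$
|V|\le2\sqrt n,\qquad V-\mathbb E[V|Y]\in2\sqrt n\,E
$$
has probability at least $3/4$. Both hold with probability at least $1/2$.

The density of $V/(2\sqrt n)$ is at most $(2\sqrt e)^n/\omega_n$, and the product of the $n-m$ largest semi-axes of $E$ is $2^{-B(F)}$. Whenever Lemma 8 applies, it gives
$$
\tfrac12\le(2\sqrt e)^n2^{5n}\Delta\,2^{-B(F)},
\qquad\text{so}\qquad B(F)\le8n+\log\Delta . \tag{10}
$$
If the coefficients are random and independent of $V$, apply the lemma to each realization with the same $E$ and average. This proves (ii).

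For (i), freeze the comparison outputs to each of their at most $2^K$ patterns. Each pattern defines a map covered by case (b) of the lemma. Summing the corresponding volumes in (10) gives
$$
B(F)\le23K+15m+11n . \tag{11}
$$
This too holds for random coefficients independent of $V$.

It remains to remove the dependence on $m$ and $n$. Write $Y=HV+H'w+b$, and let $m_1\le K$ be the rank of $H'$. After an invertible affine change of the samples, $m-m_1$ of them are linear in $V$. They reveal the projection of $V$ onto a subspace $E_0$ of dimension at most $m-m_1$.

The operations involve at most $2K$ linear forms of $V$, and the other $m_1$ samples involve at most $m_1$ more. Let $E_1$ be the projection of the span of these forms onto $E_0^\perp$. Then $\dim E_1\le3K$. The component of $V$ orthogonal to $E_0\oplus E_1$ does not affect $Y$, so
$$
Q=0\oplus Q_1\oplus I .
$$

Conditionally on the $E_0$ component, the remaining samples form a circuit with at most $3K$ inputs and $m_1\le K$ outputs. By (11), deleting at most $m_1$ of the smallest eigenvalues of $Q_1$ leaves a product of at least $2^{-2\cdot71K}$. Hence deleting at most $m$ eigenvalues of $Q$ leaves such a product. All eigenvalues are at most one, so $B(F)\le71K$. ∎

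### C. Proofs of Theorems 3 and 5

Fix $T$ and a circuit sampler. Choose $n'$ with $\sum_{i>n'}\lambda_i\le1$. Extend $V_1,\dots,V_{n'}$ to a finite standard Gaussian vector $V$ whose span contains all the linear measurements.

Let $U$ be the encoder output and $Q_U=\mathbb E\,\mathrm{Cov}(V|U)$. Then
$$
\mathbb E\,\mathrm{Cov}(V|Y)\preceq Q_U\preceq I .
$$
Write the eigenvalues of $Q_U$ in increasing order as $2^{-2\rho_i}$. The Gaussian maximum entropy bound and Proposition 1(i) give, respectively,
$$
\sum_i\rho_i\le I(V;U)\le TR,\qquad\sum_{i>m}\rho_i\le71\kappa T .
$$

The trace of a product of positive semidefinite matrices is smallest when their eigenvalues are oppositely ordered. The distortion is therefore at least $T^{-1}\sum_{i\le n'}\lambda_i2^{-2\rho_i}$. The function $\rho(u)=\rho_{\lceil uT\rceil}$, extended by zero, is feasible in (3) with $B=71\kappa$. By (2), the distortion is at least $D^\star(f_s,R,71\kappa)-o(1)$, uniformly over samplers. This proves Theorem 3.

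For Theorem 5, take $V=(V_1,\dots,V_n)$ with $n=\lfloor fT\rfloor$. Expand each sample in Hermite polynomials of $V$. The expansion has degree at most $d$, and its coefficients are functions of Gaussian variables independent of $V$. The same argument with Proposition 1(ii) bounds the distortion below by $\int_0^fS\,2^{-2\rho}-o(1)$, where
$$
\int\rho\le R,\qquad\int_{f_s}^\infty\rho\le f(12+\log d).
$$
Taking $f=f_{\mathsf{Lnd}}$ gives the first assertion, and (4) gives the second. ∎

### D. Proof of Theorem 2

A uniform $b$-bit quantizer can be computed by bisection with $b$ comparisons, since each threshold is affine in the earlier bits. Let $\epsilon_b$ be the least MSE of such a quantizer for a standard Gaussian input, with conditional-mean reconstruction. We have $\epsilon_0=1$ and $\epsilon_b<1$ for $b\ge1$. A range proportional to $\sqrt b$ gives $\epsilon_b=O(b4^{-b})$. Hence $\epsilon_b\le\alpha^b$ for an absolute constant $\alpha<1$.

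Mixing resolutions $j$ and $j+1$ in proportions $1-t$ and $t$ gives MSE at most
$$
\alpha^j\big(1-t(1-\alpha)\big)\le2^{-2c_0(j+t)},\qquad c_0=\frac{1-\alpha}{2\ln2}.
$$

Take a nearly optimal allocation for $D^\star(f_s,R,c_0\kappa)$ that is a bounded step function of bounded support. Sample the first $\lfloor f_sT\rfloor-1$ coefficients directly. Quantize the coefficients with indices near $uT$, $u>f_s$, using $\rho(u)/c_0$ comparisons each on average. Round down so that the total is at most $\kappa T$. The last sample is $\sum_j2^jw_j$, which determines every comparison output.

The encoder forwards these bits and compresses the direct samples at the rates $\rho(u)$. The Gaussian source coding theorem [18] and (2) give the claim. ∎

### E. Proof of Theorem 6

We make each coefficient nearly discrete and then use the fact that discrete signals need very few linear measurements [3]. Below, $C$ and $c$ denote absolute constants.

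Let $n=\lfloor f_{\mathsf{Lnd}}T\rfloor$ and $m=\lfloor f_sT\rfloor$. For a large integer $M$, put $L=3\sqrt{\ln M}$. Divide $[-L,L]$ into cells numbered $0,\dots,M-1$, each of width $h=2L/M$. Call a point *safe* if it lies in $[-L,L]$ at distance at least $\delta h/20$ from every cell boundary. For large $M$, a standard Gaussian variable is unsafe with probability at most $\delta/8$.

We use the following approximation result [19, Lemma 25]. For $0<a,\epsilon<1/2$, there is a polynomial of degree $O(a^{-1}\log(1/\epsilon))$ that is bounded by one on $[-1,1]$ and is within $\epsilon$ of $\mathrm{sign}(x)$ for $a\le|x|\le1$.

Summing shifted and scaled copies gives a polynomial $p$ of degree at most $C\delta^{-1}M\log(M/\varepsilon)$. It is within $\varepsilon$ of the cell number at safe points, and within two of it throughout $[-L,L]$. The samples are
$$
Y=G\,p(V),
$$
where $p$ acts on each coordinate of $V=(V_1,\dots,V_n)$ and $G$ is an $m\times n$ matrix chosen below.

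Let $\mathcal G$ be the set of vectors with all but at most $m/4$ coordinates within $\varepsilon$ of $\{0,\dots,M-1\}$. Then $p(V)\in\mathcal G$ with probability tending to one. A difference of two elements of $\mathcal G$ has the form $v+v'$, where $|v'|\le2\varepsilon\sqrt n$ and $v$ is the sum of a vector in $\{-M,\dots,M\}^n$ and a vector with at most $m/2$ nonzero entries. Thus $v$ lies in one of at most $(6M)^n$ subspaces of dimension at most $m/2+1$.

Draw $G$ with independent standard Gaussian entries. For large $m$ and $\tau\ge1$, its smallest singular value on one such subspace is below $\sqrt m/(2e\tau)$ with probability at most $\tau^{-m/2}$ [20, Prop. 10.4]. Take $\tau=(12M)^{3/\delta}$. By a union bound, for large $T$ there is a matrix $G$ that satisfies this lower bound on all the subspaces and has $\|G\|\le3\sqrt n$. Fix it. If $G(v+v')=0$, then
$$
|v|\le C\delta^{-1/2}\tau\varepsilon\sqrt n .
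$$
With $\varepsilon=c\sqrt\delta/\tau$, any two elements of $\mathcal G$ with the same image under $G$ are within $3\sqrt n$ of each other. The degree of $p$ is then at most $C\delta^{-2}M\log M$.

The decoder chooses $\hat w\in\mathcal G$ with $G\hat w=Y$, or $\hat w=0$ if there is none. It takes $\hat V_i$ to be $-L+h\hat w_i$ clipped to $[-L,L]$. There are three contributions to the squared error.

- When $p(V)\in\mathcal G$, the coordinates with $|V_i|\le L$ contribute at most $Ch^2n$.
- The other coordinates contribute at most $n\,\mathbb E[(|V_1|+L)^2;\,|V_1|>L]\le Ch^2n$ in expectation.
- The event $p(V)\notin\mathcal G$ contributes $o(n)$.

Randomly permuting the inputs equalizes the coordinate errors. Hence some fixed permutation gives distortion at most $Ch^2\sigma_X^2+o(1)$, the coefficients beyond $n$ being negligible by (2). Taking $M=\lfloor c\delta^2d/\log d\rfloor$ proves the first assertion.

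For finite $R$, map this estimate to its nearest codeword in a near-optimal rate-$R$ code for $X$. The triangle inequality gives
$$
\sqrt{D_X(R)}\le\sqrt{D^{(d)}(f_s,R)}\le\sqrt{D_X(R)}+2\sqrt{D^{(d)}(f_s,\infty)},
$$
which proves the second assertion. ∎

### F. Proof of Proposition 7

Consider a sampled coefficient $V$ with eigenvalue $\lambda$ and an unsampled coefficient $V'$ with eigenvalue $\lambda'$. Put $r=1-\theta/\lambda$. The linear scheme spends $-\frac12\log(1-r)$ bits on this pair and reduces its distortion by $\lambda r$.

Instead, take the sample $Y=V(1+\varepsilon V')$ and the test channel
$$
U=\sqrt{\frac r{1+\varepsilon^2}}\;Y+\sqrt{1-r}\;Z,
$$
with $Z$ an independent standard Gaussian variable. Since $U$ has variance one, $I(Y;U)\le-\frac12\log(1-r)$. Also,
$$
\mathbb E[VU]=\sqrt{\frac r{1+\varepsilon^2}},\qquad
\mathbb E[V'(U^2-1)]=\frac{2r\varepsilon}{1+\varepsilon^2},\qquad
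\mathrm{Var}(U^2)=2+O(\varepsilon^2).
$$
Estimate $V$ by the best multiple of $U$, and $V'$ by the best multiple of $U^2-1$. The distortion is reduced by
$$
\lambda r+\varepsilon^2r(2r\lambda'-\lambda)+O(\varepsilon^4).
$$

The hypotheses provide an $a>0$ such that $2r\lambda'-\lambda$ is bounded below by a positive constant for all $\lambda,\lambda'\in[S(f_s+a),S(f_s-a)]$. Pair the coefficients with indices in $((f_s-a)T,f_sT]$ with those in $(f_sT,(f_s+a)T]$. For a small fixed $\varepsilon$, the distortion per unit time decreases by a positive amount.

The pairs are independent. Group them into finitely many classes with nearly constant parameters, and apply the coding theorem for memoryless remote sources [18] within each class. This realizes the decrease at the same sampling rate and bitrate. When $R=\infty$, take $r=1$ and omit the coding step. ∎
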